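\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[square,numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bL}{\mathbb{L}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}

\title{Strong solutions of the stochastic HJB equation for mean-variance
selection in complete non-concave markets with one frictionless asset}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

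\textbf{Abstract}. We study continuous time mean-variance selection in a
complete Brownian market with random coefficients, unconstrained portfolios and
a Lipschitz wealth drift. One asset is assumed to trade without friction. The
drift need not be smooth, concave or homogeneous. We prove that the value
function of the auxiliary quadratic problem is the unique strong solution, among
strictly convex $C^{1,1}$ fields with prescribed growth and integrability, of
the stochastic HJB equation. This is a degenerate, fully nonlinear backward
stochastic PDE with unbounded controls. The solution gives the efficient
frontier and a necessary and sufficient condition for efficiency. For a concave
drift it also gives the efficient strategy in feedback form. The results apply
to long-short spreads with a random interest rate, and to arbitrary random
Lipschitz schedules of interest on cash. Examples show that $C^{1,1}$ is
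optimal, that the frictionless asset cannot simply be dropped, and that without
concavity an optimal strategy need not exist.

\section{Introduction}

In Markowitz's problem \cite{Ma} an investor fixes the mean of terminal wealth
and makes its variance as small as possible. With a linear wealth equation the
continuous time problem is linear-quadratic. It is solved by a Riccati equation
\cite{ZL}, which becomes a backward stochastic differential equation (BSDE) when
the coefficients are random \cite{LZ,Ta,HZ}. Short selling costs, price pressure,
taxes and borrowing spreads make the wealth equation nonlinear
\cite{JK,CC,EPQ2}.

For smooth nonlinear drifts, Ji \cite{Ji} found a necessary condition on the
optimal terminal wealth. Ji and Shi \cite{JS} took different risk premia for
long and short positions, with deterministic coefficients. They guessed that the
value function is convex and found it explicitly: it consists of two parabolas.
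Ji, Jin and Shi \cite{JJS} allowed random premia, with a concave drift and a
deterministic interest rate, and obtained two stochastic Riccati equations. Both
solutions rest on positive homogeneity. A random interest rate, a fee that
depends on the size of the position, or a borrowing spread destroys this
structure. The borrowing spread, first considered in \cite{FLL}, was settled by
Guan, Shi and Xu \cite{GSX} for one stock and constant coefficients.

In general the Riccati equation has to be replaced by the stochastic
Hamilton-Jacobi-Bellman (HJB) equation of Peng \cite{Pe}, who solved it when the
diffusion is not controlled. Qiu \cite{Qiu} has recently proved that it has a
unique viscosity solution for controlled, degenerate diffusions whose
coefficients are bounded in the control. A viscosity solution does not supply
the derivatives from which a strategy is computed. The degenerate cases with
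controlled diffusion in which, to our knowledge, the literature provides these
derivatives rely on a separation of variables or on a linear wealth equation,
as in \cite{Ta,HZ,JJS,EK}.

Here we use neither. We take a complete market with unconstrained portfolios and
any random Lipschitz drift for which one asset is frictionless. Theorem
\ref{main} shows that the value function is convex, as was guessed in \cite{JS}
for their model, and that it is the unique strong solution of the stochastic HJB
equation in the sense of Definition \ref{strong}. All the derivatives in the
equation exist as functions. There is no additional noise to make the equation
parabolic, and the control problem need not be convex. Theorems \ref{verif} and
\ref{frontier} then describe the efficient strategies and the efficient
frontier. We do not obtain a closed formula, and we prove the existence of an
efficient strategy only for concave drifts.

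The proof exchanges wealth paths when they meet, an idea used by Hobson \cite{Ho}
to prove the convexity of option prices. We turn it into an $L^p$ bound on the
second derivative of the conjugate of the value function, and this bound takes
the place of parabolicity. Passing to the conjugate is classical in linear and
concave markets \cite{CK,EK,EM,GSX}. Without concavity it leads to an equation
of Isaacs type, whose Hamiltonian turns out to be Lipschitz in all derivatives.

Section 2 sets up the problem. Section 3 contains the theorems and their proofs,
and section 4 contains three examples.

\section{Formulation of the problem}

Let $W$ be the coordinate process on the $n$-dimensional Wiener space over
$[0,T]$, and let $\{\cF_t\}$ be its augmented filtration. We write $E_t$ and
$\Var_t$ for conditional expectation and variance, $\|\cdot\|$ for the norm of
$L^2(P)$, and $M^2$ for the progressively measurable $\R^n$-valued processes
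with $E\int_0^T|\pi_t|^2dt<\infty$. Random coefficients are Borel functions of
$(t,\omega_{\cdot\wedge t})$, and $\omega$ is suppressed.

There are $n$ stocks, with a volatility matrix $\sigma_t$ that is bounded and has
a bounded inverse. If $p_t$ is the vector of amounts held in the stocks, we call
$\pi_t=\sigma_t'p_t$ the portfolio. Every $\pi\in M^2$ is admissible, and its
wealth solves
\begin{equation}\label{wealth}
dX_t=f(t,X_t,\pi_t)dt+\pi_t\cdot dW_t,\qquad X_0=x_0 .
\end{equation}

\begin{assumption}\label{ass}
$f(t,x,\pi)=\alpha_tx+h(t,\pi-x\beta_t)$, where $\alpha_t\in\R$,
$\beta_t\in\R^n$ and $h(t,0)$ are bounded, and $h(t,\cdot)$ is Lipschitz,
uniformly in $(t,\omega)$.
\end{assumption}

\begin{remark}
Let $dN_t=N_t(\alpha_tdt+\beta_t\cdot dW_t)$, $N_0=1$. If $(X,\pi)$ solves
(\ref{wealth}), then for every $z\in\R$
\begin{equation}\label{shift}
(X^z,\pi^z):=(X+zN,\ \pi+zN\beta)
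\end{equation}
solves it with initial wealth $x_0+z$. Thus $N$ is an asset that can be added to
any position without friction. It is the bond in Example \ref{ex1} and a stock
in Example \ref{ex2}.
\end{remark}

For a given level $K$, the mean-variance problem is
\begin{equation}\label{mv}
\text{minimize }\Var X_T\quad\text{subject to }EX_T=K,\ \pi\in M^2 .
\end{equation}
A minimizer is called an efficient strategy. We denote the infimum by $m(K)$ and
call $K\mapsto m(K)$ the efficient frontier.

Let $L$ be a Lipschitz constant of $f$ in each of $x$ and $\pi$. We use the
following facts on BSDEs \cite{EPQ}. Each $\xi\in L^2(\cF_s)$ is the wealth at
time $s$ of exactly one initial wealth $\cE_s(\xi)$ and one portfolio on $[0,s]$.
Let $\cR_s$ be the closed convex hull in $L^2$ of the variables
\[
\exp\Big(-\int_0^s\big(b_r+\tfrac12|\theta_r|^2\big)dr-\int_0^s\theta_r\cdot dW_r\Big),
\qquad |b|,|\theta|\le L,
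\]
with $b,\theta$ progressively measurable. Its elements satisfy $\rho\ge0$ and
$E|\rho-1|^p\le C_ps^{p/2}$ for $p\ge1$. Linearizing $f$ shows that for any
$\xi,\xi'$,
\begin{equation}\label{lin}
\cE_s(\xi)-\cE_s(\xi')=E[\rho(\xi-\xi')]\quad\text{for some }\rho\in\cR_s .
\end{equation}

\section{Main results}

Assumption \ref{ass} is in force throughout this section, except in Remark
\ref{sharp}. As usual, we replace the constraint in (\ref{mv}) by a target
$d\in\R$. Without convexity this step needs a proof, which is given in Theorem
\ref{frontier}. Put $\Phi(x)=\frac12(x-d)^2$ and
\begin{equation}\label{value}
v(t,x)=v(t,x;d):=\inf_\pi E_t\Phi(X_T),\qquad X_t=x .
\end{equation}
Precisely, $v(t,\omega,x)$ is the value of the problem on $[t,T]$ in which the
path up to time $t$ is frozen at $\omega$. The infimum may be taken over a
countable dense set of simple strategies, so $v$ is progressively measurable.
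The frozen problem satisfies Assumption \ref{ass} with the same bounds. Hence an
estimate proved at $t=0$ holds at every $(t,\omega)$.

The dynamic programming principle $v(t,x)=\inf_\pi E_tv(s,X_s)$, $t\le s$, holds
for the usual reasons. One inequality follows by conditioning. For the other,
continue at time $s$ with the first strategy in the countable set that is
$\varepsilon$-optimal. The result is admissible because
$E_s\int_s^T|\pi_r|^2dr\le C(1+E_sX_T^2)$.

The stochastic HJB equation for the pair $(v,\Psi)$ is
\begin{equation}\label{HJB}
\begin{cases}
-dv=H(t,x,v_x,v_{xx},\Psi_x)dt-\Psi\cdot dW_t,\qquad v(T,x)=\Phi(x),\\[2pt]
H(t,x,y,k,\zeta):=\inf\limits_{\pi\in\R^n}
\big\{\tfrac12k|\pi|^2+\zeta\cdot\pi+yf(t,x,\pi)\big\}.
\end{cases}
\end{equation}
Let $\bL^p$ be the space of progressively measurable fields $F(t,x)$ with
$E\int_0^T\int_{-R}^R|F|^pdx\,dt<\infty$ for all $R$. For $p=2$ the square root
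of this integral is denoted by $\|F\|_R$. We write $F^\eta$ for the convolution
in space with a smooth probability kernel scaled to $[-\eta,\eta]$, $\eta\le1$.

\begin{definition}\label{strong}
A progressively measurable pair $(v,\Psi)$ is a strong solution of (\ref{HJB})
if the following hold for some constants $c,C>0$.
\begin{itemize}
\item[(a)] For all $(t,\omega)$, $v(t,\cdot)\in C^{1,1}$, $0<v_{xx}\le C$ a.e.,
and $cx^2-C\le v\le C(1+x^2)$.
\item[(b)] $\Psi\in\bL^2$ is locally absolutely continuous in $x$, and
$(1+|\Psi_x|^2)/v_{xx}\in\bL^1$.
\item[(c)] For each $t$, almost surely, (\ref{HJB}) integrated over $[t,T]$ holds
for a.e. $x$.
\end{itemize}
\end{definition}

Conditions (a) and (b) imply that the drift in (\ref{HJB}) belongs to $\bL^1$.

\begin{theorem}\label{main}
Under Assumption \ref{ass}, for every $d\in\R$ equation (\ref{HJB}) has a unique
strong solution $(v,\Psi)$, and $v$ is the value function (\ref{value}).
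Moreover, $\int_{-R}^Rv_{xx}(t,x)^{-p}dx$ is bounded uniformly in $(t,\omega)$
for all finite $p,R\ge1$.
\end{theorem}

The proof takes five lemmas. We work with the conjugate
\[
w(t,y):=\sup_x\{xy-v(t,x)\},\qquad \phi:=w_y,\qquad a:=w_{yy}.
\]
Let $D$ be the wealth process with $D_T=d$. It is bounded. Constants $c,C$ may
depend on $T$, $d$ and the bounds in Assumption \ref{ass}.

\begin{lemma}\label{shape}
The value function is convex in $x$, $v_x$ is $C$-Lipschitz, and
$c(x-D_t)^2\le v(t,x)\le C(x-D_t)^2$. The function $w(t,\cdot)$ is $C^1$,
$\phi(t,\cdot)$ is locally absolutely continuous, and
\begin{equation}\label{Lp}
\int_{-R}^Ra(t,y)^pdy\le C_pR\qquad\text{for all }R>0,\ p>1 .
\end{equation}
\end{lemma}

\pf Let $t=0$, and write $v(x)=v(0,x)$ and $\cE=\cE_T$. Using the portfolio of
$D$ gives the upper bound on $v$. The lower bound follows from (\ref{lin}) with
$\xi'=d$.

\emph{Step 1: convexity.} Let $z>0$, let $X^\pm$ be wealth processes starting at
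$x\pm z$, and let $\tau$ be the first time that $X^+-X^-=zN$. Follow $X^+-zN$
until $\tau$ and $X^-$ afterwards. Also follow $X^-+zN$ until $\tau$ and $X^+$
afterwards. By (\ref{shift}) these are two wealth processes starting at $x$. If
$\tau\le T$, they end at $X_T^-$ and $X_T^+$. Otherwise their terminal values lie
between $X_T^-$ and $X_T^+$ and have the same sum as these. Since $\Phi$ is
convex, we get the first inequality in
\[
0\le v(x+z)+v(x-z)-2v(x)\le z^2EN_T^2 .
\]
The second comes from adding $\pm zN$ to a wealth process starting at $x$. As
$v$ is locally bounded, it is convex with a Lipschitz derivative.

\emph{Step 2: nearly optimal terminal wealth.} Let $\xi$ be the terminal wealth
of an $\varepsilon$-optimal strategy from $x$, and let $y=v'(x)$. By convexity
of $v$, $\xi$ minimizes $J(\xi):=E\Phi(\xi)-y\cE(\xi)$ over $L^2(\cF_T)$ up to
$\varepsilon$. Let $\xi'$ be the projection of $\xi$ on the closed convex set
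$d+y\cR_T$. With $\rho$ as in (\ref{lin}),
\[
J(\xi)-J(\xi')=\tfrac12\|\xi-\xi'\|^2+E[(\xi'-d-y\rho)(\xi-\xi')]
\ge\tfrac12\|\xi-\xi'\|^2 .
\]
Also $J(\xi+zN_T)-J(\xi)=z\big(E[N_T(\xi-d)]-y\big)+\frac12z^2EN_T^2\ge-\varepsilon$
for all $z$. Therefore
\begin{equation}\label{near}
\mathrm{dist}(\xi-d,\ y\cR_T)\le\sqrt{2\varepsilon},\qquad
\big|E[N_T(\xi-d)]-y\big|\le C\sqrt\varepsilon .
\end{equation}

\emph{Step 3: ordering.} Let $X^1,X^2$ be $\varepsilon_1$- and
$\varepsilon_2$-optimal with $X_0^1<X_0^2$. Exchanging them at their first
meeting time preserves the sum of the costs. So the process that follows $X^2$
until that time and $X^1$ afterwards is
$(\varepsilon_1+\varepsilon_2)$-optimal, and it dominates $X^1$.

\emph{Step 4: proof of (\ref{Lp}).} Fix $R/2=y_0<\dots<y_l=R$, and points
$x^0<\dots<x^l$ with $v'(x^i)=y_i$. By Step 3 and induction, for each
$\varepsilon$ there are $\varepsilon$-optimal terminal wealths
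$\xi_0\le\dots\le\xi_l$ from these points. Choose $\rho_i\in\cR_T$ with
$\|\xi_i-d-y_i\rho_i\|\le\sqrt{2\varepsilon}$, and put
$Y_i=\min_{j\ge i}y_j\rho_j$. Then $0\le Y_0\le\dots\le Y_l=R\rho_l$, and
$\|\xi_i-d-Y_i\|=o(1)$ as $\varepsilon\to0$. Hence
\[
E[N_TY_i]=y_i+o(1),\qquad \tfrac12EY_i^2=v(x^i)+o(1).
\]
Convexity of $v$ and H\"older's inequality give
\begin{align*}
\tfrac R2(x^i-x^{i-1})&\le v(x^i)-v(x^{i-1})\le E[Y_l(Y_i-Y_{i-1})]+o(1)\\
&\le(y_i-y_{i-1})^{1-1/p}\Big(E\big[N_T^{1-p}Y_l^p(Y_i-Y_{i-1})\big]\Big)^{1/p}+o(1).
\end{align*}
The last expectations add up to at most $E[N_T^{1-p}Y_l^{p+1}]\le C_pR^{p+1}$.
Letting $\varepsilon\to0$,
\[
\sum_i\frac{(x^i-x^{i-1})^p}{(y_i-y_{i-1})^{p-1}}\le C_pR .
\]
The partition and the points $x^i$ were arbitrary. By the criterion of F. Riesz,
$(v')^{-1}$ is single-valued and absolutely continuous on $[R/2,R]$, and
$\int_{R/2}^Ra^pdy\le C_pR$. Negative $y$ are treated by passing to $-X$, whose
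drift also satisfies Assumption \ref{ass}. At $y=0$ the inverse is single-valued
and continuous, because $D_0$ is the only minimizer of $v$. Summing over dyadic
intervals gives (\ref{Lp}). \epf

In particular $cy^2-C\le w\le C(1+y^2)$, $|\phi|\le C(1+|y|)$ and $a\ge c$. We
shall show that $w$ solves
\begin{equation}\label{dual}
-dw=G(t,y,w_y,w_{yy},\Lambda_y)dt-\Lambda\cdot dW_t,\qquad
w(T,y)=yd+\tfrac12y^2,
\end{equation}
where
\begin{align*}
G(t,y,x,a,\psi)&:=\sup_\pi\Big\{-yf(t,x,\pi)-\frac{|\pi-\psi|^2}{2a}\Big\}\\
&=\sup_\pi\min_{|\theta|\le L|y|}
\Big\{-yf(t,x,\pi)+\theta\cdot(\psi-\pi)+\frac a2|\theta|^2\Big\}.
\end{align*}
The two functions of $\pi$ agree on the ball $|\pi-\psi|\le aL|y|$. Outside it
both are nonincreasing along rays from $\psi$, so the suprema are equal. The
second form extends $G$ to $a=0$, with value $-yf(t,x,\psi)$. It also shows that
\begin{multline}\label{Gdiff}
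G(t,y,x,a,\psi)-G(t,y,x',a',\psi')\\
\le L|y||x-x'|+\max_{|\theta|\le L|y|}
\big\{\theta\cdot(\psi-\psi')+\tfrac12|\theta|^2(a-a')\big\}.
\end{multline}
Thus $G$ is Lipschitz in $(x,a,\psi)$ for bounded $y$.

By a \emph{dual solution} we mean a progressively measurable pair $(w,\Lambda)$
that satisfies (\ref{dual}) in the sense of Definition \ref{strong}(c), with $w$
convex in $y$, $|w|\le C(1+y^2)$, and $w_{yy},\Lambda,\Lambda_y\in\bL^2$ (weak
derivatives).

The next lemma expands one step of dynamic programming.

\begin{lemma}\label{step}
Let $|y|\le R$, $0\le t<s=t+\delta\le T$ and $\kappa\in(0,1]$. Let $\bar x$ and
$\bar a\ge0$ be $\cF_t$-measurable, and let $Z\in M^2$. Put
\begin{gather*}
e^2=E_t\Big|\phi(s,y)-\bar x-\int_t^sZ_r\cdot dW_r\Big|^2,\qquad
\varsigma^2=\Var_t\,\phi(s,y),\\
O=\sup_{0<|z|\le\kappa}\frac1z\int_y^{y+z}|a(s,y')-\bar a|dy' .
\end{gather*}
Then
\begin{multline*}
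\Big|w(t,y)-E_tw(s,y)-E_t\int_t^sG(r,y,\bar x,\bar a,Z_r)dr\Big|\\
\le C_R\Big(\sqrt\delta\,e+\delta\varsigma+\delta(E_tO^2)^{1/2}\Big)
+C_{R,\kappa}(1+\bar a)\delta^{3/2}.
\end{multline*}
\end{lemma}

\pf Let $t=0$, and write $\cE=\cE_\delta$, $\cR=\cR_\delta$ and
$\phi_s=\phi(s,y)$.

\emph{Step 1: a game formula.} Let $g$ be an $\cF_s$-measurable convex $C^1$
function on $\R$, such that $g(0)$ and $g'(z)/(1+|z|)$ are bounded. Let $g^*$ be
its conjugate. We claim that
\begin{equation}\label{game}
S[g]:=\sup_\xi\{y\cE(\xi)-Eg^*(\xi)\}
=\sup_\xi\min_{\rho\in\cR}\{y\cE(\xi)-yE[\rho\xi]+Eg(y\rho)\},
\end{equation}
where $\xi$ ranges over $L^2(\cF_s)$. Fenchel's inequality gives ``$\le$''. For
the converse, fix $\xi$. The minimum is attained at some $\rho^*$, since $\cR$ is
weakly compact. Put $\xi^*=g'(y\rho^*)$. The first order condition is
$yE[(\rho-\rho^*)(\xi^*-\xi)]\ge0$ for all $\rho\in\cR$. With (\ref{lin}) it
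gives $y\cE(\xi^*)\ge y\cE(\xi)+yE[\rho^*(\xi^*-\xi)]$. Subtracting the
expectation of $g^*(\xi^*)=y\rho^*\xi^*-g(y\rho^*)$ proves ``$\ge$''.

\emph{Step 2: replacing $w$ by a parabola.} Take $g_1=w(s,\cdot)$ and
$g_2(y+z)=w(s,y)+\phi_sz+\frac12\bar az^2$. By Lemma \ref{shape},
$g_1^*=v(s,\cdot)$, so dynamic programming gives $S[g_1]=w(0,y)$. The difference
$|g_1-g_2|(y+z)$ is at most $z^2O$ for $|z|\le\kappa$, and at most
$C_{R,\kappa}(1+\bar a)z^4$ otherwise. For $z=y(\rho-1)$ we have
$Ez^4\le C_R\delta^2$. So (\ref{game}) yields
\[
|w(0,y)-S[g_2]|\le\sup_{\rho\in\cR}E|g_1-g_2|(y\rho)
\le C_R\delta\|O\|+C_{R,\kappa}(1+\bar a)\delta^2 .
\]

\emph{Step 3: the parabola.} Computing $g_2^*$ gives
\begin{equation}\label{par}
S[g_2]-Ew(s,y)=\sup_\xi\Big\{y(\cE(\xi)-E\xi)-\frac{\|\xi-\phi_s\|^2}{2\bar a}\Big\},
\end{equation}
where only $\xi=\phi_s$ is allowed if $\bar a=0$. Put $\bar\phi=E\phi_s$, so that
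$|\bar\phi|\le C_R$. Write $M_r=E_r\xi=E\xi+\int_0^r\zeta\cdot dW$, and let
$(X,\pi)$ replicate $\xi$. The a priori estimate for BSDEs gives
\begin{multline*}
\sup_r\|X_r-M_r\|^2+E\int_0^\delta|\pi-\zeta|^2dr\\
\le CE\Big(\int_0^\delta|f(r,M_r,\zeta_r)|dr\Big)^2
\le C_R\delta\big(\delta+\|\xi-\bar\phi\|^2\big).
\end{multline*}
Since $\cE(\xi)-E\xi=-E\int_0^\delta f(r,X_r,\pi_r)dr$, it follows that
\begin{equation}\label{exp}
\Big|\cE(\xi)-E\xi+E\int_0^\delta f(r,\bar\phi,\zeta_r)dr\Big|
\le C_R\delta\big(\sqrt\delta+\|\xi-\bar\phi\|\big).
\end{equation}
Both $\cE(\xi)-E\xi$ and $-E\int_0^\delta f(r,\bar\phi,\zeta_r)dr$ are
$C\sqrt\delta$-Lipschitz in $\xi$. With either of them in (\ref{par}), the
supremum can thus be restricted to $\|\xi-\phi_s\|\le C_R\bar a\sqrt\delta$. On
this ball the right side of (\ref{exp}) is at most
$C_R\delta((1+\bar a)\sqrt\delta+\varsigma)$.

Write $\phi_s=\bar\phi+\int_0^\delta Z'\cdot dW$. With the second functional in
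(\ref{par}) one takes $E\xi=\bar\phi$ and maximizes over $\zeta_r$ pointwise. The
result is $E\int_0^\delta G(r,y,\bar\phi,\bar a,Z'_r)dr$. Finally,
$e^2=|\bar\phi-\bar x|^2+E\int_0^\delta|Z'-Z|^2dr$. So by (\ref{Gdiff}),
replacing $(\bar\phi,Z')$ by $(\bar x,Z)$ costs at most $C_R\sqrt\delta\,e$. \epf

\begin{lemma}\label{exist}
There is a field $\Lambda$ such that $(w,\Lambda)$ is a dual solution.
\end{lemma}

\pf \emph{Step 1: a discrete energy estimate.} Apply Lemma \ref{step} with
$\bar x=E_t\phi(s,y)$, $\bar a=0$, $Z=0$ and $\kappa=1$. By (\ref{Lp}) and the
Hardy-Littlewood maximal inequality, $\int_{-R}^RO^2dy\le C_R$. Thus for
$|y|\le R$,
\begin{equation}\label{crude}
|w(t,y)-E_tw(s,y)|\le C_R\sqrt\delta\,\varsigma+\delta F,
\qquad\text{where }E\int_{-R}^RF^2dy\le C_R .
\end{equation}
Let $\delta=2^{-k}T$ and $t_i=i\delta$. Put $\phi_i=\phi(t_i,\cdot)$,
$\varsigma_i^2=\Var_{t_i}\phi_{i+1}$ and $A_i=w(t_i,\cdot)-E_{t_i}w(t_{i+1},\cdot)$.
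Since $E_{t_i}\phi_{i+1}=\phi_i-\partial_yA_i$,
\[
E\varsigma_i^2\le E\phi_{i+1}^2-E\phi_i^2+2E[\phi_i\partial_yA_i].
\]
Let $\chi\ge0$ be smooth with support in $[-R,R]$, and put
$Q=\sum_iE\int\chi^2\varsigma_i^2dy$, which is finite. Multiply by $\chi^2$, sum
over $i$ and integrate by parts. By (\ref{Lp}), (\ref{crude}) and the
Cauchy-Schwarz inequality,
\[
Q\le C+C\sum_iE\int\chi\,(1+a(t_i,y))|A_i|dy\le C+C\sqrt Q,
\]
with $C$ independent of $k$. So $Q$ is bounded uniformly in $k$.

\emph{Step 2: $w$ is an It\^o field.} By Step 1 and (\ref{crude}), the fields
$g_k=\delta^{-1}\sum_iA_i1_{[t_i,t_{i+1})}$ are bounded in every $\|\cdot\|_R$.
Let $g\in\bL^2$ be a weak limit point. At grid times
$w(t)=E_t[w(T)+\int_t^Tg_kdr]$. Hence $w(t)=E_t[w(T)+\int_t^Tg\,dr]$ at dyadic
times, and by (\ref{crude}) at all times. Martingale representation gives
$\Lambda\in\bL^2$ with $dw=-g\,dt+\Lambda\cdot dW$. It\^o's formula for
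$(\phi^\eta)^2$ and an integration by parts give
\[
E\int_0^T\!\!\int\chi^2|\Lambda^\eta_y|^2dy\,dt\le\int\chi^2\phi^\eta(T,y)^2dy
-2E\int_0^T\!\!\int(\chi^2\phi^\eta)_y\,g^\eta\,dy\,dt .
\]
The right side is bounded as $\eta\to0$. Thus $\psi:=\Lambda_y\in\bL^2$.

\emph{Step 3: the increments of $\phi$.} In the rest of the proof $s=t+\delta$,
and norms are taken over $t\in[0,T-\delta]$. Translations are continuous in
$L^2$, so $\|F(s)-F(t)\|_R\to0$ as $\delta\to0$ for every $F\in\bL^2$. Put
\[
U(t,y)=\phi(s,y)-\phi(t,y)-\int_t^s\psi(r,y)\cdot dW_r .
\]
We claim that $\|U\|_R=o(\sqrt\delta)$. With $V=\phi(s)-\phi(t)$,
\[
U=(V-V^\eta)+\int_t^s(\psi^\eta-\psi)\cdot dW_r-\int_t^s\partial_yg^\eta\,dr,
\]
and therefore
\[
\|U\|_R\le\eta\|a(s)-a(t)\|_{R+1}+\sqrt\delta\,\|\psi^\eta-\psi\|_R
+C\frac\delta\eta\|g\|_{R+1}.
\]
Taking $\eta=j\sqrt\delta$ gives $\limsup_{\delta\to0}\|U\|_R/\sqrt\delta\le C_R/j$
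for every $j$. This proves the claim.

\emph{Step 4: the drift.} Apply Lemma \ref{step} with $\bar x=\phi(t,y)$,
$\bar a=a(t,y)$ and $Z_r=\psi(r,y)$, and divide by $\delta$. By Step 3,
$\|e\|_R=o(\sqrt\delta)$ and $\|\varsigma\|_R\to0$. By the maximal inequality,
\[
\|O\|_R\le C\|a(s)-a(t)\|_{R+1}
+\Big\|\sup_{0<|z|\le\kappa}\frac1z\int_y^{y+z}|a(t,y')-a(t,y)|dy'\Big\|_R .
\]
The first term vanishes as $\delta\to0$. The second vanishes as $\kappa\to0$, by
Lebesgue's differentiation theorem and dominated convergence. Using
(\ref{Gdiff}) to replace $(\phi,a)(t,y)$ by $(\phi,a)(r,y)$ inside $G$, we get
\[
\Big\|\frac1\delta E_t\int_t^{t+\delta}
\big[g-G(r,y,\phi,a,\psi)\big](r,y)\,dr\Big\|_R\longrightarrow0 .
\]
The left side also converges to $\|g-G(\cdot,\phi,a,\psi)\|_R$. Hence
(\ref{dual}) holds. \epf

For uniqueness we add a small independent noise, following Krylov \cite{Kr}. The
occupation estimate that we need has to hold for functions of $\omega$ as well,
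so we prove it.

\begin{lemma}\label{unique}
There is at most one dual solution.
\end{lemma}

\pf Let $(u,\Lambda)$ be the difference of two dual solutions, and write
$du=-g\,dt+\Lambda\cdot dW$. By (\ref{Gdiff}) and measurable selection there are
progressively measurable fields $b,\theta$ with $|b|,|\theta|\le L|y|$ and
\begin{equation}\label{sub}
g\le bu_y+\theta\cdot\Lambda_y+\tfrac12|\theta|^2u_{yy}.
\end{equation}
Fix $(t_0,y_0)$ and $\varepsilon,\eta\in(0,1]$. On an extension of the space,
let $B,B'$ be independent real Brownian motions, independent of $W$. Let $Y$ be
the strong solution of
\[
dY_t=b^\eta(t,Y_t)dt+\theta^\eta(t,Y_t)\cdot dW_t+\varepsilon\,dB_t,
\qquad Y_{t_0}=y_0,
\]
and define $Y'$ in the same way with $B'$. Then $E\sup_t|Y_t|^4\le C$, uniformly
in $\varepsilon$ and $\eta$.

By Tanaka's formula the expected local times of $Y-Y'$ are bounded, uniformly in
the level, $\varepsilon$ and $\eta$. Also
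$d\langle Y-Y'\rangle_t\ge2\varepsilon^2dt$. The occupation times formula gives
$E\int_{t_0}^T\gamma(Y_t-Y'_t)dt\le C\varepsilon^{-2}$ for every probability
density $\gamma$. Given $W$, the variables $Y_t$ and $Y'_t$ are independent with
a common law $\mu_t$. Take $\gamma=\gamma_1*\gamma_1$ with $\gamma_1$ a centered
Gaussian density. The bound becomes
$E\int_{t_0}^T\int(\gamma_1*\mu_t)^2dy\,dt\le C\varepsilon^{-2}$. Letting the
variance tend to zero, we see that $\mu_t$ has a density with the same bound.
Hence
\begin{equation}\label{krylov}
E\int_{t_0}^T|F(t,Y_t)|1_{\{|Y_t|\le R\}}dt\le\frac C\varepsilon\|F\|_R,
\qquad F\in\bL^2 .
\end{equation}

Let $R>|y_0|+1$, and let $\tau$ be the exit time of $Y$ from $(-R,R)$, capped at
$T$. The It\^o-Wentzell formula gives
\begin{gather*}
u^\eta(t_0,y_0)=E_{t_0}\Big[u^\eta(\tau,Y_\tau)+\int_{t_0}^\tau F(t,Y_t)dt\Big],\\
F=g^\eta-b^\eta u^\eta_y-\theta^\eta\cdot\Lambda_y^\eta
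-\tfrac12(|\theta^\eta|^2+\varepsilon^2)u^\eta_{yy}.
\end{gather*}
By (\ref{sub}), $\limsup_{\eta\to0}\|F^+\|_R\le\varepsilon^2\|u_{yy}\|_R$. Since
$u(T,\cdot)=0$, we have $E|u^\eta(\tau,Y_\tau)|\le CR^2P(\tau<T)\le CR^{-2}$. Now
(\ref{krylov}) gives
\[
E[u(t_0,y_0)^+]\le CR^{-2}+C\varepsilon\|u_{yy}\|_R .
\]
Let $\varepsilon\to0$ and then $R\to\infty$. We get $u\le0$, and $u=0$ by
symmetry. Its martingale part vanishes too, so $\Lambda=0$. \epf

It remains to pass between (\ref{HJB}) and (\ref{dual}). For smooth fields the
following formula is known \cite{EM}.

\begin{lemma}\label{legendre}
Let $u(t,\cdot)$ be $C^1$, with $u_x$ locally absolutely continuous, $u_{xx}>0$
a.e., and $cx^2-C\le u\le C(1+x^2)$. Let $du=A\,dt+\Psi\cdot dW$ with
$\Psi,\Psi_x\in\bL^2$. Suppose that either $A,u_{xx}\in\bL^2$, or $A\in\bL^1$
and $u_{xx}$ is bounded. Then the conjugate $u^*$ satisfies
\[
du^*(t,y)=\Big(\frac{|\Psi_x|^2}{2u_{xx}}-A\Big)(t,x)\,dt-\Psi(t,x)\cdot dW_t,
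\qquad x=u^*_y(t,y).
\]
\end{lemma}

\pf Let $\varphi\in C_c^\infty(\R)$. By convexity and the growth bounds, there is
a constant $R$ such that the support of $\varphi$ always lies between
$u_x(t,1-R)$ and $u_x(t,R-1)$. Let $\chi$ be smooth, equal to $1$ on
$(-\infty,R]$ and to $0$ on $[R+1,\infty)$. For $y$ in the support of $\varphi$,
integration by parts gives
$u^*(y)=\int\chi\,(u_x-y)^+dx+\int\chi'\,(u-xy)dx$. With
$B(z)=\int(z-y)^+\varphi(y)dy$ we obtain
\[
\int\varphi u^*dy=\int\chi B(u_x)dx+\Big(\int\varphi\Big)\int\chi'u\,dx+\text{const}.
\]
Apply It\^o's formula to the right side with $u^\eta$ in place of $u$, and
integrate by parts in the drift. Note that $B''=\varphi$, that $B(u_x^\eta)=0$
for $x\le-R$, and that $B'(u_x^\eta)=\int\varphi$ on the support of $\chi'$. So
the terms with $\chi'$ cancel. Under either hypothesis
$A^\eta u_{xx}^\eta\to Au_{xx}$ in $\bL^1$. Letting $\eta\to0$, and then
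integrating by parts in the martingale term, we get
\[
d\int\varphi u^*dy=\int\varphi(u_x)\big(\tfrac12|\Psi_x|^2-Au_{xx}\big)dx\,dt
-\int\varphi(u_x)u_{xx}\Psi\,dx\cdot dW_t .
\]
Now substitute $y=u_x$. The new drift is in $\bL^1$. The new martingale field is
in $\bL^2$, since $H^1\subset L^\infty$ on intervals. As $\varphi$ is arbitrary,
the equation holds for a.e. $y$. \epf

\noindent\textbf{Proof of Theorem \ref{main}:} An increasing absolutely
continuous function whose derivative is positive a.e. has an absolutely
continuous inverse. Consider a field $v$ and its conjugate $w$, and put
$\Lambda(t,y)=-\Psi(t,x)$ at $y=v_x(t,x)$. Then, almost everywhere,
\[
w_{yy}=\frac1{v_{xx}},\qquad \Lambda_y=-\frac{\Psi_x}{v_{xx}},\qquad
\big(w_{yy}^2+|\Lambda_y|^2\big)dy=\frac{1+|\Psi_x|^2}{v_{xx}}dx,
\]
and completing the square gives
\[
H(t,x,v_x,v_{xx},\Psi_x)+\frac{|\Psi_x|^2}{2v_{xx}}=-G(t,y,w_y,w_{yy},\Lambda_y).
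\]
Apply the first case of Lemma \ref{legendre} to the dual solution of Lemma
\ref{exist}. Together with Lemma \ref{shape}, it shows that the value function
is a strong solution. By the second case, the conjugate of any strong solution
is a dual solution, so uniqueness follows from Lemma \ref{unique}. The last
assertion follows from (\ref{Lp}), because $v_{xx}^{-p}dx=a^{p+1}dy$. \epf

We turn to strategies. The amount by which $\pi$ fails to minimize the
Hamiltonian is
\[
\Delta(t,x,\pi):=\tfrac12v_{xx}|\pi|^2+\Psi_x\cdot\pi+v_xf(t,x,\pi)
-H(t,x,v_x,v_{xx},\Psi_x)\ge0 .
\]
It is defined only for a.e. $x$, and a wealth process may stay in the
exceptional set. We therefore define $\Pi(t,x)$, for every $x$, as the set of
$\pi\in\R^n$ such that
\begin{equation}\label{feedback}
\lim_{\eta\downarrow0}\frac{\int_{-\eta}^0\Delta(t,x+z,\pi+z\beta_t)dz}
{v_x(t,x)-v_x(t,x-\eta)}=0 .
\end{equation}
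By Lebesgue's differentiation theorem, for a.e. $(t,\omega,x)$ this is exactly
the set of minimizers in (\ref{HJB}).

\begin{theorem}\label{verif}
Let Assumption \ref{ass} hold, let $\pi\in M^2$, and let $(X^z,\pi^z)$ be given
by (\ref{shift}). Then for a.e. $z$,
\begin{equation}\label{square}
E\Phi(X^z_T)-v(0,x_0+z)=E\int_0^T\Delta(t,X^z_t,\pi^z_t)dt .
\end{equation}
The strategy $\pi$ attains $v(0,x_0)$ if and only if
\begin{equation}\label{crit}
\lim_{\eta\downarrow0}\frac1\eta\int_{-\eta}^0E\int_0^T\Delta(t,X_t^z,\pi_t^z)dt\,dz=0 .
\end{equation}
In that case $\pi_t\in\Pi(t,X_t)$ for a.e. $(t,\omega)$.
\end{theorem}

\pf Stop when $|X|+N+1/N$ reaches a level $R$. Apply the It\^o-Wentzell formula
to $v^\eta(t,X_t^z)$, take expectations, and integrate over $z$ in a bounded
interval. The map $z\mapsto X_t^z$ is affine with slope at least $1/R$. As
$\eta\to0$, $H^\eta$ converges in $\bL^1$, $\Psi_x^\eta$ converges in $\bL^2$,
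and $v_x^\eta,v_{xx}^\eta$ converge a.e. and locally boundedly. So the drift
term converges to the integral of $\Delta$. Now let $R\to\infty$, using monotone
convergence for $\Delta$ and the quadratic growth of $v$ for the stopped term.
This proves (\ref{square}) integrated over any interval, hence for a.e. $z$.

Let $\ell(z)\ge0$ be the left side of (\ref{square}). It is continuous, so the
limit in (\ref{crit}) equals $\ell(0)$. This gives the criterion.

Suppose that $\ell(0)=0$. Since $v$ is convex,
$\ell(z)+\ell(-z)\le z^2EN_T^2$. Hence
$\sum_{j\ge1}4^j\int_{-2^{-j}}^0\Delta(t,X_t^z,\pi_t^z)dz$ has a finite
$dt\,dP$-integral. So for a.e. $(t,\omega)$, the numerator in (\ref{feedback})
at $(X_t,\pi_t)$ is $o(\eta^2)$. By the Cauchy-Schwarz inequality the
denominator is at least $\eta^2/\int_{X_t-1}^{X_t}v_{xx}^{-1}dx$, and this
integral is finite by Theorem \ref{main}. \epf

Finally we return to (\ref{mv}). The attainable means form an interval, because
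$\pi\mapsto EX_T$ is continuous. Let $\mathcal K$ be its interior. Let $K_0$ be
the riskless terminal wealth, that is, the constant with $\cE_T(K_0)=x_0$. It
exists and is unique by (\ref{lin}).

\begin{theorem}\label{frontier}
Let Assumption \ref{ass} hold, let $K\in\mathcal K$, and let $v(\cdot,\cdot;d)$
be the strong solution of (\ref{HJB}). Then the efficient frontier is
\begin{equation}\label{front}
m(K)=\max_{d\in\R}\big\{2v(0,x_0;d)-(d-K)^2\big\}.
\end{equation}
Fix a maximizer $d=d^*$. A strategy is efficient if and only if $EX_T=K$ and
(\ref{crit}) holds.

If, in addition, $h(t,\cdot)$ is concave and $K>K_0$, there is exactly one
efficient strategy. Its wealth satisfies $X_t\le D_t$, the set $\Pi(t,x)$ has at
most one element $\pi^*(t,x)$ for $x\le D_t$, and $\pi_t=\pi^*(t,X_t)$ a.e.
\end{theorem}

\pf Let $S$ be the closure of the set of pairs $(EX_T,EX_T^2)$. Take strategies
$\pi^1,\pi^2$ and an event $A\in\cF_\varepsilon$. Use the portfolio $0$ until
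time $\varepsilon$, and then $\pi^1$ on $A$ and $\pi^2$ on $A^c$. As
$\varepsilon\to0$, the terminal wealth is $1_AX_T^1+1_{A^c}X_T^2+o(1)$ in $L^2$.
Also $E_\varepsilon\xi\to E\xi$ in $L^1$ for every integrable $\xi$. So the pair
of the new strategy differs by $o(1)$, uniformly in $A$, from the average of the
two given pairs with weights $P(A)$ and $P(A^c)$. Hence $S$ is convex, and
$q(K):=\min\{s:(K,s)\in S\}$ is convex and continuous on $\mathcal K$.

Given $\gamma>0$, choose $\pi^1,\pi^2$ with means strictly on opposite sides of
$K$ and second moments below $q(K)+\gamma$. Take $\varepsilon$ small and
$A=\{W^1_\varepsilon<b\}$. The mean is continuous in $b$, so it equals $K$ for
some $b$. Thus $m(K)=q(K)-K^2$. For every $d$,
\[
2v(0,x_0;d)-(d-K)^2=\inf_{(k,s)\in S}\{s-2d(k-K)\}-K^2\le q(K)-K^2,
\]
with equality when $2d$ is a subgradient of $q$ at $K$. This proves
(\ref{front}). It follows that a strategy with mean $K$ is efficient exactly
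when it attains $v(0,x_0;d^*)$, and Theorem \ref{verif} gives the criterion.

Now let $h$ be concave and $K>K_0$. From
$0\le m(K)\le(d^*-K_0)^2-(d^*-K)^2$ we get $d^*>K_0$, that is, $x_0<D_0$. The
functional $\cE_T$ is convex \cite{EPQ}, and the closed convex set
$\{\xi:\cE_T(\xi)\le x_0\}$ does not contain $d^*$. So the projection $\xi^*$ of
$d^*$ on it satisfies $\cE_T(\xi^*)=x_0$. It is the unique optimal terminal
wealth for $v(0,x_0;d^*)$, and every minimizing sequence converges to it in
$L^2$. By (\ref{front}) there is a minimizing sequence with mean $K$. Hence
$E\xi^*=K$, and the strategy that replicates $\xi^*$ is the only efficient one.

By (\ref{near}) with $\varepsilon=0$ and $y<0$ we have $\xi^*\le d^*$, so
$X_t\le D_t$ by comparison. To the left of $D_t$ we have $v_x\le0$. There
$v_xf$ is convex in $\pi$, and therefore
$\Delta(\pi)+\Delta(\pi')\ge\frac14v_{xx}|\pi-\pi'|^2$. Thus (\ref{feedback})
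holds for at most one $\pi$, and Theorem \ref{verif} gives the feedback form.
\epf

\begin{remark}\label{sharp}
Theorem \ref{main} fails for general Lipschitz drifts. Take $f=x^+$ and $d=1$.
For every strategy on $[t,T]$, the process $\min(X_s,e^{t-s}X_s)$ is a
supermartingale, and it is constant if $\pi=0$. Hence, for $y<0$,
\[
w(t,y)=\max\{\Phi^*(y),\ \Phi^*(e^{t-T}y)\},\qquad \Phi^*(y)=y+\tfrac12y^2 .
\]
For $t<T$ this has a corner at $y_t=-2/(1+e^{t-T})$, with one-sided slopes of
opposite signs. Suppose that $v$, which is deterministic here, solved
(\ref{HJB}) a.e. with $v_x$ absolutely continuous. Finiteness of $H$ would make
it convex, so it would be affine with slope $y_t$ near $x=0$. Then $v_t$ would
be affine there, whereas $H=y_tx^+$ is not.
\end{remark}

\section{Three examples}

The first two examples are markets covered by Assumption \ref{ass}. The third
shows why existence in Theorem \ref{frontier} is stated only for concave drifts.

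\begin{example}\label{ex1}
Long and short positions earn different excess returns:
\[
dX_t=\Big(r_tX_t+\sum_i\big[\underline\mu^i_t(p_t^i)^+-\bar\mu^i_t(p_t^i)^-\big]\Big)dt
+p_t'\sigma_tdW_t .
\]
As shown in \cite{JS}, this form contains the short selling model of \cite{JK},
the large investor model of \cite{CC} and the tax model of \cite{EPQ2}.
Assumption \ref{ass} holds with $\alpha=r$ and $\beta=0$. All coefficients,
including $r$, may be bounded random processes, and no order between
$\underline\mu$ and $\bar\mu$ is needed. The sum may be replaced by any
uniformly Lipschitz function of $p_t$ that vanishes at zero, such as a return
net of fees with volume discounts. If $\underline\mu^i\le\bar\mu^i$ for all $i$,
the displayed drift is concave and the last part of Theorem \ref{frontier}
applies.

Let $n=1$, let the coefficients be deterministic with $\sigma>0$, and let
$\underline\theta=\underline\mu/\sigma$ and $\bar\theta=\bar\mu/\sigma$ be
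nonnegative. In our normalization the function found in \cite{JS} is
\[
v(t,x)=\tfrac12e^{-\int_t^T\underline\theta_s^2ds}\big[(xe^{\int_t^Tr_sds}-d)^-\big]^2
+\tfrac12e^{-\int_t^T\bar\theta_s^2ds}\big[(xe^{\int_t^Tr_sds}-d)^+\big]^2 .
\]
With $\Psi=0$ it is the strong solution. Its second derivative jumps whenever
the two weights differ, so the $C^{1,1}$ regularity in Theorem \ref{main} cannot
be improved to $C^2$.
\end{example}

\begin{example}\label{ex2}
The stocks have bounded mean returns $b_t$, and a cash balance $c$ earns
$I(t,c)$ per unit time, where $I$ is random, uniformly Lipschitz in $c$, and
$I(t,0)=0$:
\[
dX_t=\Big(b_t\cdot p_t+I\big(t,X_t-\textstyle\sum_ip_t^i\big)\Big)dt+p_t'\sigma_tdW_t .
\]
Extra wealth invested in the first stock leaves the cash balance unchanged. So
Assumption \ref{ass} holds with $\alpha=b^1$ and $\beta$ the first row of
$\sigma$. The choice $I=r_tc^+-R_tc^-$ with $R\ge r$ is the model of
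\cite{FLL,GSX}, now with several stocks and random coefficients. It is concave,
so Theorem \ref{frontier} gives both its frontier and its efficient feedback.
Deposit rates that increase with the balance are also allowed, and they make the
drift non-concave.
\end{example}

\begin{example}\label{ex3}
Let $n=1$, $\alpha=\beta=0$, $x_0=0$, $d=1$ and
\[
h(t,\pi)=|\pi|-\mathrm{dist}(\pi,A_t),\qquad
A_t=(-\infty,-e^{-3t/2}]\cup[0,e^{-3t/2}].
\]
Then $0\le h\le|\pi|$, and for each $s\ge0$ one of $\pm s$ lies in $A_t$. Hence
\[
v(t,x)=\tfrac12e^{t-T}[(x-1)^-]^2+\tfrac12[(x-1)^+]^2
\]
is a strong solution, and by Theorem \ref{main} it is the value function. By
Theorem \ref{verif}, an optimal strategy must satisfy $|\pi_t|=1-X_t$ and
$\pi_t\in A_t$ as long as $X_t<1$. Then $X$ never reaches $1$, and
$Z_t=\log(1-X_t)+\frac32t$ is a Brownian motion that solves Tanaka's equation
\[
dZ_t=\mathrm{sgn}(Z_t)dW_t,\qquad Z_0=0 .
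\]
This equation has no solution adapted to $W$. So the HJB equation has a unique
strong solution, but no strategy in $M^2$ attains its value.
\end{example}

\begin{thebibliography}{99}

\bibitem{CC} D. Cuoco and J. Cvitani\'c, Optimal consumption choices for a
`large' investor, J. Econom. Dynam. Control 22 (1998), 401--436.

\bibitem{CK} J. Cvitani\'c and I. Karatzas, Convex duality in constrained
portfolio optimization, Ann. Appl. Probab. 2 (1992), 767--818.

\bibitem{EM} N. El Karoui and M. Mrad, An exact connection between two solvable
SDEs and a nonlinear utility stochastic PDE, SIAM J. Financial Math. 4 (2013),
697--736.

\bibitem{EPQ} N. El Karoui, S. Peng and M. C. Quenez, Backward stochastic
differential equations in finance, Math. Finance 7 (1997), 1--71.

\bibitem{EPQ2} N. El Karoui, S. Peng and M. C. Quenez, A dynamic maximum
principle for the optimization of recursive utilities under constraints, Ann.
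Appl. Probab. 11 (2001), 664--693.

\bibitem{EK} N. Englezos and I. Karatzas, Utility maximization with habit
formation: dynamic programming and stochastic PDEs, SIAM J. Control Optim. 48
(2009), 481--520.

\bibitem{FLL} C. Fu, A. Lari-Lavassani and X. Li, Dynamic mean-variance
portfolio selection with borrowing constraint, European J. Oper. Res. 200
(2010), 312--319.

\bibitem{GSX} C. Guan, X. Shi and Z. Q. Xu, Continuous-time Markowitz's
mean-variance model under different borrowing and saving rates,
arXiv:2201.00914.

\bibitem{Ho} D. Hobson, Volatility misspecification, option pricing and
superreplication via coupling, Ann. Appl. Probab. 8 (1998), 193--205.

\bibitem{HZ} Y. Hu and X. Y. Zhou, Constrained stochastic LQ control with random
coefficients, and application to portfolio selection, SIAM J. Control Optim. 44
(2005), 444--466.

\bibitem{Ji} S. Ji, Dual method for continuous-time Markowitz's problems with
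nonlinear wealth equations, J. Math. Anal. Appl. 366 (2010), 90--100.

\bibitem{JJS} S. Ji, H. Jin and X. Shi, Mean-variance portfolio selection with
nonlinear wealth dynamics and random coefficients, arXiv:1705.06141.

\bibitem{JS} S. Ji and X. Shi, Explicit solutions for continuous time
mean-variance portfolio selection with nonlinear wealth equations,
arXiv:1606.05488.

\bibitem{JK} E. Jouini and H. Kallal, Arbitrage in securities markets with
short-sales constraints, Math. Finance 5 (1995), 197--232.

\bibitem{Kr} N. V. Krylov, Controlled Diffusion Processes, Springer, 1980.

\bibitem{LZ} A. E. B. Lim and X. Y. Zhou, Mean-variance portfolio selection with
random parameters in a complete market, Math. Oper. Res. 27 (2002), 101--120.

\bibitem{Ma} H. Markowitz, Portfolio selection, J. Finance 7 (1952), 77--91.

\bibitem{Pe} S. Peng, Stochastic Hamilton-Jacobi-Bellman equations, SIAM J.
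Control Optim. 30 (1992), 284--304.

\bibitem{Qiu} J. Qiu, Existence and uniqueness of viscosity solutions for
stochastic Hamilton-Jacobi-Bellman equations, arXiv:2610.10806.

\bibitem{Ta} S. Tang, General linear quadratic optimal stochastic control
problems with random coefficients: linear stochastic Hamilton systems and
backward stochastic Riccati equations, SIAM J. Control Optim. 42 (2003), 53--75.

\bibitem{ZL} X. Y. Zhou and D. Li, Continuous-time mean-variance portfolio
selection: a stochastic LQ framework, Appl. Math. Optim. 42 (2000), 19--33.

\end{thebibliography}

\end{document}
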